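\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}

\title{Marginal invariance and the size of permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation test is exact when relabelling preserves the law of the
data. This work asks what survives when relabelling only preserves the
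law of the difference of the sample means. For two iid samples of size
$n$, this weaker invariance holds exactly when $X-Y$ is symmetric. It
is shown that the permutation test based on any function of the
difference of means then has size at most $\alpha+3/\sqrt n$, in any
dimension and with no moment or smoothness conditions. More precisely,
the worst-case excess size is of exact order
$\alpha\log(1/\alpha)/\sqrt n$, uniformly over
$e^{-c\sqrt n}\le\alpha\le1/2$. The rate $n^{-1/2}$ is already attained
by the ordinary one-sided test on real data, and without the symmetry
of $X-Y$ no such dimension-free bound holds. The upper bound extends to
all linear contrasts of independent observations whose characteristic
functions are nonzero on a dense set.
\end{abstract}

\section{Introduction}

A randomization test compares an observed statistic with the values
that it takes along an orbit of a group. The usual justification is
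that the law of the data is invariant under the group
\citep[Chapter 15]{LR}. Since the test only sees the statistic, it is
tempting to require invariance of the statistic alone. This is
condition C2 of \citet{K}: the variables $T(\pi_gX)$ have the same law
for all $g$ in the group. It will be called \emph{marginal invariance}
here. The first corollary in Section~2 of that paper asserts that it
suffices for a test of level $\alpha$. In that generality it does not.

\begin{example}\label{ex:gauss}
Let $X_1,\dots,X_N$ be independent centred Gaussians with variances
$\sigma_i^2$, and let $T(x)=x_1-x_2-\dots-x_N$. Every permutation gives
$T$ the law $\mathcal N(0,\sum\sigma_i^2)$. However,
$T(x)=2x_1-\sum x_i$, so the permutation p-value is $1/N$ whenever
$X_1$ is the largest observation. The probability of this tends to
$1/2$ as $\sigma_1\to\infty$.
\end{example}

The case that motivates C2 in \citet{K} is a different one, namely the
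difference of the means of two samples of equal size. How much
control of the size does marginal invariance give there? The answer
has the form of a Berry--Esseen bound, although no central limit
theorem need hold.

Section~\ref{sec:main} contains the upper bounds.
Theorem~\ref{thm:main} shows that the size is at most
$\alpha+3/\sqrt n$ for every measurable function of the difference of
means, and it gives a relative error bound for small $\alpha$.
Corollary~\ref{cor:contrast} treats general linear contrasts.
Section~\ref{sec:sharp} contains the lower bounds. By
Theorem~\ref{thm:sharp}, the supremum over all such statistics and all
pairs of populations with $X-Y$ symmetric satisfies
\[
 \sup\ \P(\text{reject at level }\alpha)-\alpha
 \ \asymp\ \frac{\alpha\log(1/\alpha)}{\sqrt n},
 \qquad e^{-c\sqrt n}\le\alpha\le\frac12 .
\]
Theorem~\ref{thm:ordinary} shows that the ordinary test attains the
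rate $n^{-1/2}$, and Proposition~\ref{prop:converse} shows that the
symmetry of $X-Y$ is necessary.

That equal sample sizes protect the permutation test has long been
known. \citet{R90} proved asymptotic validity for fixed populations
with finite variances, while \citet{J97} and \citet{CR} removed the
need for equal sizes by studentizing. \citet{HXCH} observed that, for
equal sizes, only odd cumulants distinguish the law of the permuted
difference of means from its true law. \citet{H19} noted marginal
invariance for heterogeneous Gaussian samples of equal size, pointed
out that it does not guarantee the level, and computed corrections by
simulation. The quantitative bounds stated by \citet{K} concern the
permutation distribution averaged over the data. Under C2 this average
is exactly the law of $T$, so it cannot detect the error studied here.

In high dimensions, resampling guarantees under unequal covariances
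have been proved for particular statistics under moment conditions. For
example, \citet{XY} obtain a bootstrap error of order
$(\log^7(dn)/n)^{1/6}$ for the maximum over $d$ coordinates, and
\citet{WX} treat a quadratic statistic. These results do not assume
symmetry and are complementary to the present ones. Among recent
finite-sample results, \citet{BCK} prove validity without
exchangeability for hypotheses such as stochastic dominance, under a
monotonicity condition on the statistic. \citet{BR} study Monte Carlo
copies that are marginally null but not jointly exchangeable. They
bound the size by $2\alpha$ under a conditional independence
assumption, and by $\alpha+\sqrt{2\epsilon}$ under a total variation
assumption. To the best of our knowledge, no error bound under
marginal invariance was known that tends to zero uniformly over the
populations, the dimension and the statistic.

The proof starts from an old device for the Behrens--Fisher problem,
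the arbitrary pairing of the two samples \citep[see][]{S43}. The
permutation p-value is an average, over all pairings, of weighted
sign-flip p-values that are nearly uniform. Averaging p-values can
cost a factor of two \citep{Ru,M94}. The key point is that here the
p-values being averaged hardly depend on the pairing, whatever the
data. Two further ideas are borrowed. Large irreducible
representations are used to force mixing, as in \citet{G08}, and
Lemma~\ref{lem:sample}(b) adapts to the cube the argument of
\citet{KR} for sampling by equators.

\section{Marginal Invariance}\label{sec:main}

Let $H$ be a separable Hilbert space, and let $X_1,\dots,X_{2n}$ be
$H$-valued random variables. The first sample is $X_1,\dots,X_n$, and
the second is $Y_j=X_{n+j}$ for $j\in[n]=\{1,\dots,n\}$. Let
$\Sigma=\{s\in\{\pm1\}^{2n}:\sum s_i=0\}$ be the set of labellings,
with uniform measure $\mu$, and let $s^0=(1,\dots,1,-1,\dots,-1)$ be
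the observed one. For a measurable $\psi:H\to\R$, define
\[
 D_s=\sum_{i=1}^{2n}s_iX_i,\qquad T_s=\psi(D_s),\qquad
 p=\mu\{s:T_s\ge T_{s^0}\}.
\]
The permutation test rejects when $p\le\alpha$. Let $\tilde p\le p$ be
the p-value with ties broken at random. That is, $T_s$ is replaced by
the pair $(T_s,U_s)$ in the lexicographic order, where the $U_s$ are
iid uniform and independent of the data.

Three conditions are relevant. The first two follow \citet{K}, with C2
imposed on the vector $D_s$.
\begin{itemize}
\item[\bf C1] The sequence $X_1,\dots,X_{2n}$ is exchangeable.
\item[\bf C2] The law of $D_s$ is the same for all $s\in\Sigma$.
\item[\bf C3] For each $\sigma$ in the symmetric group $\Sym_n$, the
law of $(X_i-Y_{\sigma(i)})_{i\le n}$ is invariant under sign changes
of its $n$ entries.
\end{itemize}
Every labelling arises from $s^0$ by swapping some pairs, so
$\mathrm{C1}\Rightarrow\mathrm{C3}\Rightarrow\mathrm{C2}$. For two
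independent iid samples,
\begin{equation}\label{eq:equiv}
 \mathrm{C2}\iff X_1-Y_1\text{ is symmetric about }0\iff\mathrm{C3}.
\end{equation}
Indeed, if $\omega$ is the characteristic function of $X_1-Y_1$, then
C2 for a single swap gives $\omega^n=\omega^{n-1}\bar\omega$. Hence
$\omega$ is real, and C3 follows by independence.

\begin{example}\label{ex:noise}
Let $X_i=Z_i+S_i$, where $(Z_i)$ is exchangeable and the $S_i$ are
symmetric, mutually independent and independent of $(Z_i)$. Then C3
holds. This covers a common, arbitrarily skewed signal observed with
symmetric errors whose laws vary from one observation to the next.
\end{example}

Throughout, $c$ and $C$ denote positive absolute constants, and
$L=\log(1/\alpha)$. The level-dependent statements concern the range
\begin{equation}\label{eq:range}
 n\ge n_0,\qquad e^{-c_0\sqrt n}\le\alpha\le1/2,
\end{equation}
where $c_0$ is a sufficiently small and $n_0$ a sufficiently large
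absolute constant. Put $\ell_*=\lceil3L+2\log n\rceil$. The choice of
$c_0$ and $n_0$ makes $\ell_*^2/n$ as small a multiple of $L/\sqrt n$
as desired.

\begin{theorem}\label{thm:main}
Under condition C3, for all $n$, $\psi$ and $\alpha\in[0,1]$,
\[
 |\P(\tilde p\le\alpha)-\alpha|\le\frac3{\sqrt n},
 \qquad\text{and hence}\qquad
 \P(p\le\alpha)\le\alpha+\frac3{\sqrt n}.
\]
Furthermore, in the range \eqref{eq:range},
\[
 \P(p\le\alpha)\le\alpha\left(1+\frac{C\log(1/\alpha)}{\sqrt n}\right).
\]
\end{theorem}

\begin{proof}
Identify a labelling with the pair $(J,J')$ of subsets of $[n]$,
$|J|=|J'|$, that index the $X$'s and the $Y$'s which change sample.
Under $\mu$, the set $J$ has law
$\nu(J)=\binom n{|J|}/\binom{2n}n$, and given $J$ the set $J'$ is
uniform among sets of that size. For $A\subset\Sigma$ and
$\sigma\in\Sym_n$, let
\[
 q_A(\sigma)=\sum_{J\subset[n]}\nu(J)\one_A(J,\sigma J).
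\]
Take $A=\{s:(T_s,U_s)\ge(T_{s^0},U_{s^0})\}$, so that
$\tilde p=\mu(A)$. Let $Q=q_A(\sigma)$, with $\sigma$ uniform and
independent of everything else. The rest follows from the lemmas
below.

By Lemma~\ref{lem:pair}, $\E[Q\mid\tilde p]=\tilde p$ and
$\Var(Q\mid\tilde p)\le1/(4(n-1))$. By Lemma~\ref{lem:rank}, the law
of $Q$ is within $n^{-2/3}$ of uniform in Kolmogorov distance.
Lemma~\ref{lem:decon}, applied to $(\tilde p,Q)$ and to
$(1-\tilde p,1-Q)$, gives
\[
 |\P(\tilde p\le\alpha)-\alpha|
 \le\frac3{2\sqrt{n-1}}+\frac5{3n^{2/3}}\le\frac3{\sqrt n}
\]
for $n\ge10$. For $n\le9$ the claim is trivial.

In the range \eqref{eq:range}, Lemma~\ref{lem:pair} allows
$\eta=C\alpha L/\sqrt n\le\alpha/2$ in Lemma~\ref{lem:decon}, and
Lemma~\ref{lem:rank} then allows $\epsilon=C\alpha\ell_*^2/n$. This
gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $n\ge5$, let $A\subset\Sigma$, and let $\sigma$ be uniform on
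$\Sym_n$. Then
\[
 \E q_A(\sigma)=\mu(A),\qquad
 \Var q_A(\sigma)\le\frac{\mu(A)(1-\mu(A))}{n-1}.
\]
In the range \eqref{eq:range}, $\mu(A)\le\alpha$ implies
$\Var q_A(\sigma)\le C\alpha^2L^2/n$.
\end{lemma}

\begin{proof}
Write $q_A=\sum_kw_kq_k$, where $w_k=\binom nk^2/\binom{2n}n$ and
$q_k(\sigma)$ is the average of $\one_A(J,\sigma J)$ over the
$k$-subsets $J$. Fix $k$. Let $f$ be the restriction of $\one_A$ to
pairs of $k$-subsets, and let $a_k$ be its mean. Then
$q_k(\sigma)=\operatorname{tr}(FP_\sigma)$, where $F$ is the matrix
$f/\binom nk$ and $P_\sigma$ is the permutation representation on
$k$-subsets. The Hilbert--Schmidt norm of $F$ is the norm $\|f\|_2$
for the uniform probability measure.

This representation is the direct sum of inequivalent, absolutely
irreducible representations $V_j$, $0\le j\le\min(k,n-k)$, of
dimensions $d_j=\binom nj-\binom n{j-1}$
\citep[Chapter 7]{D88}. Let $f_{jj}$ be the projection of $f$ on
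$V_j\otimes V_j$. Only the diagonal blocks of $F$ contribute to the
trace, so Schur orthogonality gives $\E q_k=a_k$ and
\begin{equation}\label{eq:schur}
 \Var q_k=\sum_{j\ge1}\frac{\|f_{jj}\|_2^2}{d_j}.
\end{equation}
For $n\ge5$ and $j\ge1$ one has $d_j\ge n-1$, so
$\Var q_k\le a_k(1-a_k)/(n-1)$. Since $\sum w_ka_k=\mu(A)$, convexity
of the variance and concavity of $a(1-a)$ prove the first assertion.
The refinement for small sets is proved in Appendix~\ref{app}.
\end{proof}

Let $\upsilon$ denote the uniform probability measure on a cube
$\{\pm1\}^m$, and let $f^{=r}$ be the part of degree $r$ in the Walsh
expansion of $f$. Hypercontractivity \citep[Chapter 9]{OD} gives
$\|f^{=2j}\|_2\le\theta^{-j}\|f\|_{1+\theta}$ for $0<\theta\le1$. If
$0\le f\le1$, $\E f\le\beta$ and $\beta\ge e^{-\ell}$, then
$\|f\|_{1+\theta}\le\beta e^{\ell\theta}$. Taking $\theta=j/\ell$
yields
\begin{equation}\label{eq:level}
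 \|f^{=2j}\|_2\le\beta\,(e\ell/j)^j,\qquad 1\le j\le\ell.
\end{equation}
For $m\le2n$, define $\K_mf(x)=\int f(x_1s_1,\dots,x_ms_m)\,d\mu(s)$.

\begin{lemma}\label{lem:sample}
Let $B\subset\{\pm1\}^m$.
\begin{itemize}
\item[(a)] If $m=n$, then for all $\delta>0$,
$\upsilon\{|\K_m\one_B-\upsilon(B)|>\delta\}\le1/(4(2n-1)^2\delta^2)$.
\item[(b)] Let $n\ge26$ and $m\le3n/2$. Let $\ell$ be an integer with
$\log n\le\ell\le\sqrt n/4$, and let
$\beta\ge\max\{\upsilon(B),e^{-\ell}\}$. Then
$\upsilon\{|\K_m\one_B-\upsilon(B)|>16\beta\ell^2/n\}\le2e^{-\ell}$.
\end{itemize}
\end{lemma}

\begin{proof}
The operator $\K_m$ multiplies the part of degree $r$ by
$\lambda_r=\int s_1\cdots s_r\,d\mu$. Since
$\prod_i(1+zs_i)=(1-z^2)^n$, the odd $\lambda_r$ vanish and
\[
 |\lambda_{2j}|=\binom nj\Big/\binom{2n}{2j}
 =\prod_{i=1}^j\frac{2i-1}{2n-2i+1}.
\]
This is at most $1/(2n-1)$ for $2\le2j\le n$, so (a) is Chebyshev's
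inequality.

For (b), note that $|\lambda_{2j}|\le1/\binom nj$. This is at most
$(j/n)^j$, and it is at most $(\ell/n)^\ell\le e^{-3\ell}$ when
$\ell<j\le3n/4$. Let $E$ be any set with $\upsilon(E)\ge e^{-\ell}$.
Applying \eqref{eq:level} to both indicators gives
\[
 |\langle\one_E,\K_m\one_B-\upsilon(B)\rangle|
 \le\beta\upsilon(E)\sum_{j=1}^{\ell}\Big(\frac{e^2\ell^2}{jn}\Big)^j
 +e^{-3\ell}
 \le\beta\upsilon(E)\frac{2e^2\ell^2+1}{n}
 \le\frac{16\beta\ell^2}n\upsilon(E).
\]
Hence the set where $\K_m\one_B-\upsilon(B)>16\beta\ell^2/n$ has
measure less than $e^{-\ell}$. The same holds for the opposite sign.
\end{proof}

\begin{lemma}\label{lem:rank}
Under C3, the variable $Q$ in the proof of Theorem~\ref{thm:main}
satisfies $|\P(Q\le t)-t|\le n^{-2/3}$ for $t\in[0,1]$ and $n\ge5$. In
the range \eqref{eq:range}, it satisfies
$|\P(Q\le t)-t|\le C\alpha\ell_*^2/n$ for $t\in[0,2\alpha]$.
\end{lemma}

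\begin{proof}
Fix $\sigma$, and identify $J$ with the vector $y\in\{\pm1\}^n$ that
is $-1$ on $J$. The tie-broken statistic at $(J,\sigma J)$ is
$V_y=(\psi(\sum_iy_i(X_i-Y_{\sigma(i)})),U_{(J,\sigma J)})$. By C3,
$(V_{xy})_y$ has the same joint law as $(V_y)_y$ for each
$x\in\{\pm1\}^n$. Thus $Q$ has the law of
$Q(x)=\nu\{y:V_{xy}\ge V_x\}$, where $x$ is uniform and independent of
$V$.

Condition on $V$. For $\gamma\in2^{-n}\mathbb Z\cap[0,1]$, let $B$
consist of the $\gamma2^n$ points at which $V$ is largest. Then
$Q(x)\ge\K_n\one_B(x)$ off $B$ and $Q(x)\le\K_n\one_B(x)$ on $B$.
Therefore
\[
 \gamma-\upsilon\{\K_n\one_B>t\}\le\upsilon\{x:Q(x)\le t\}
 \le\gamma+\upsilon\{\K_n\one_B\le t\}.
\]
Take $\gamma\in(t+\delta,t+\delta+2^{-n}]$ on the right and
$\gamma\in(t-\delta-2^{-n},t-\delta]$ on the left. If no such $\gamma$
exists, the corresponding inequality below is trivial. It follows that
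\[
 |\P(Q\le t)-t|\le\delta+2^{-n}+
 \max_{\upsilon(B)\le t+\delta+2^{-n}}
 \upsilon\{|\K_n\one_B-\upsilon(B)|>\delta\}.
\]
With $\delta=\frac12(n-\frac12)^{-2/3}$, Lemma~\ref{lem:sample}(a)
bounds this by $\frac32\delta+2^{-n}\le n^{-2/3}$. For the second
assertion, use Lemma~\ref{lem:sample}(b) with $\ell=\ell_*$,
$\beta=3\alpha$ and $\delta=48\alpha\ell_*^2/n$.
\end{proof}

\begin{lemma}\label{lem:decon}
Let $Z$ and $Q$ take values in $[0,1]$, with $\E[Q\mid Z]=Z$ and
$\Var(Q\mid Z)\le\eta^2$ on $\{Z\le\alpha\}$, where $\eta>0$. Suppose
that $|\P(Q\le t)-t|\le\epsilon$ for
$0\le t\le\min(1,\alpha+2\eta)$. Then
$\P(Z\le\alpha)\le\alpha+3\eta+\frac53\epsilon$.
\end{lemma}

\begin{proof}
Let $\varphi(v)$ be $0$ for $v\le0$, $\frac43\min(v,1)$ for
$0\le v\le3$, and $1+1/(v(v-2))$ for $v\ge3$. For all $m\ge2$ and
$v\in\R$,
\[
 \varphi(v)\ge\frac{v(2m-v)}{m^2-1}=1+\frac{1-(v-m)^2}{m^2-1}.
\]
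Indeed, the right side is nonpositive for $v\le0$, and it is at most
$\frac43\min(v,1)$ for $v\ge0$. For $v\ge3$ it exceeds $1$ only if
$m>v-1$, and then $m^2-1>v(v-2)$.

Put $V=(\alpha+2\eta-Q)/\eta$. On $\{Z\le\alpha\}$, its conditional
mean $m$ is at least $2$ and its conditional variance is at most $1$.
So $\E[\varphi(V)\mid Z]\ge1$ there, and
$\P(Z\le\alpha)\le\E\varphi(V)$. The function $\varphi$ has total
variation $5/3$, so integration by parts gives
\[
 \E\varphi(V)\le\eta\int_0^{\alpha/\eta+2}\varphi(v)\,dv+\tfrac53\epsilon .
\]
Finally, $\int_0^b(\varphi-1)\le\frac13+\frac12\log3<1$ for every
$b\ge0$.
\end{proof}

The next result is a corrected form of the corollary in \citet{K} for
linear contrasts of independent observations. It includes two samples
of unequal sizes.

\begin{corollary}\label{cor:contrast}
Let $X_1,\dots,X_N$ be independent in $H$, and suppose that each
characteristic function $\hat F_i$ is nonzero on a dense set. Let
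$a\in\R^N\setminus\{0\}$ with $\sum a_i=0$. If the law of
$\sum a_iX_{g(i)}$ is the same for all $g\in\Sym_N$, then the
permutation test based on any $\psi(\sum a_iX_i)$ has size at most
$\alpha+3\sqrt{2/N}$. If the $|a_i|$ are not all equal, its size is at
most $\alpha$.
\end{corollary}

\begin{proof}
Let $b\ne b'$ be two entries of $a$, and let $i\ne j$. Compare an
arrangement that gives $X_i,X_j$ the coefficients $b,b'$ with the one
that interchanges them. The other factors of the characteristic
function are nonzero on a dense open set, so
$\hat F_i(bt)\hat F_j(b't)=\hat F_i(b't)\hat F_j(bt)$ for all $t$.

Suppose that one can take $|b'|<|b|$, and put $r=b'/b$. By Baire's
theorem, the $t$ with $\hat F_j(r^kt)\ne0$ for all $k\ge0$ are dense.
For these, $(\hat F_i/\hat F_j)(t)=(\hat F_i/\hat F_j)(r^kt)\to1$.
Hence the $X_i$ are iid, and the test has level $\alpha$. Otherwise
$N=2n$, $a$ is a multiple of an element of $\Sigma$, and $b'=-b$. Then
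every $X_i-X_j$ is symmetric, so C3 holds and Theorem~\ref{thm:main}
applies.
\end{proof}

\subsection{Remark on characteristic functions}

The density assumption holds for infinitely divisible laws and for
laws with an exponential moment. By \eqref{eq:equiv}, it is not needed
for two iid samples of equal size. In general it cannot be dropped.

Let $v$ be a real even Schwartz function with $\hat v=1$ on $[-1,1]$,
and let $f(x)=\frac\delta2[v(\delta(x+1))-v(\delta(x-1))]$. Then $f$
is odd, $\|f\|_1=O(\delta)$, and $\hat f(t)=-i\sin t$ for
$|t|\le\delta$. Give $X_2,\dots,X_n$ the law proportional to a unit
mass at $1$ plus the density $f+|f|$. Its characteristic function is
real on $[-\delta,\delta]$. Give $X_1$ the characteristic function
$(1-|t|/\delta)_+$, and let all $Y_j=0$. These independent variables
satisfy C2. Yet for $\psi(x)=x$ one has $p=1/\binom{2n}n$ whenever
$X_1,\dots,X_n>0$, and the probability of this tends to $1/2$ as
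$\delta\to0$.

\subsection{Remark on variants of the test}

The bound $\alpha+3/\sqrt n$ also holds for the usual Monte Carlo
test, with any number of independently sampled permutations. Its
conditional rejection probability is a nonincreasing $[0,1]$-valued
function of $p$ whose integral over $[0,1]$ is at most $\alpha$.

Studentizing, in contrast, can destroy the bound. Let the first sample
be iid uniform on $\{\pm1\}^d$ and let $Y_j=0$. Use as the statistic
the largest sample correlation between the labels and a coordinate,
which is equivalent to the largest $t$-statistic. As $d\to\infty$ with
$n$ fixed, it equals $1$ at $s^0$ with probability tending to one. It
is always less than $1$ at $s\ne\pm s^0$. Thus
$\P(p\le2/\binom{2n}n)\to1$.

\section{Worst Cases in Two Sample Testing}\label{sec:sharp}

In this section the data are two independent iid samples, and $W_m$
denotes a sum of $m$ independent uniform signs.

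\subsection{The exact order of the excess size}

\begin{theorem}\label{thm:sharp}
For each $n$ and $\alpha$ in the range \eqref{eq:range}, there are two
finitely supported laws on $\R$ with $X_1-Y_1$ symmetric, and a
function $\psi$, such that
\[
 \P(p\le\alpha)\ge\alpha\left(1+\frac{c\log(1/\alpha)}{\sqrt n}\right).
\]
\end{theorem}

The construction ranks first a set of outcomes whose permutation
probability fluctuates only when certain observations fall in the
first sample. The level is then filled with outcomes on which there is
no fluctuation. Outcomes with fluctuation come next, and some of them
are rejected as well.

\begin{proof}
\emph{The data.} Let $Z_1,\dots,Z_{2n}$ be iid uniform on
$\{3^{n+1},\dots,3^{n+M}\}$, and let the $\eps_i$ be independent
uniform signs. For $i,j\le n$, set $X_i=Z_i+\eps_i$ and $Y_j=Z_{n+j}$.
Since $M$ may be arbitrarily large, it suffices to work conditionally
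on the $Z_i$ being distinct. Let $\pi(l)$ be the index of the $l$th
largest. By uniqueness of balanced ternary expansions, $D_s$
determines
\[
 u(s)=(s_{\pi(l)})_{l\le2n}\in\Sigma
 \qquad\text{and}\qquad W(s)=\sum_{i\le n}s_i\eps_i.
\]
So $\psi$ may be any function of $(u,W)$. The map $s\mapsto u(s)$
preserves $\mu$, and $u^0=u(s^0)$ has law $\mu$ and is independent of
$\eps$.

\emph{Binomial estimates.} Let
$k=\lceil\frac12\log_2(1/\alpha)\rceil$, so that $k\asymp L$ and
$2^{-k}\ge\alpha$. Let $t$ be the least integer with
$t\equiv n\pmod2$ and $\bar g:=\P(W_n\ge t)\le2^k\alpha/4$. The last
quantity lies between $\sqrt\alpha/4$ and $\min(1/4,\sqrt\alpha/2)$,
so the usual binomial tail bounds give $t\asymp\sqrt{nL}$. For
$n/2\le m\le n$ and $t/2\le w\le2t$ with $w\equiv m\pmod 2$,
\begin{equation}\label{eq:ratio}
 1+\frac tn\le\frac{\P(W_m\ge w)}{\P(W_m\ge w+2)}\le1+\frac{Ct}n .
\end{equation}
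Both bounds come from $\P(W_m=w)/\P(W_m=w+2)=1+(2w+2)/(m-w)$. The
lower one follows by summation. The upper one holds because each of
the $\lceil n/t\rceil$ atoms after $w$ has mass at least
$c\P(W_m=w)$. In particular, $\gamma:=2^{-k}\bar g$ lies in
$[\alpha/8,\alpha/4]$.

Let $g(b)=\P(W_{n-k}\ge t-b)$ for $b\in\{-k,-k+2,\dots,k\}$. Then
$\E g(W_k)=\bar g$, and $g$ is convex because $t>k+2$. For $b<0$, the
line through the values at $b$ and $b+2$, together with
\eqref{eq:ratio}, gives $\bar g\ge g(b)(1+|b|t/(2n))$. Hence, for an
absolute $c_1>0$,
\begin{equation}\label{eq:drop}
 g(b)\le(1-c_1L/\sqrt n)\,\bar g\qquad\text{for }b\le-\sqrt k/2 .
\end{equation}
Since $g(b)\le\bar g$ for $b<0$, \eqref{eq:ratio} also gives
$g(W_k)\le\bar ge^\xi$ with $\xi=C(|W_k|+2)t/n$. This $\xi$ is
sub-Gaussian with scale $CL/\sqrt n$, so
\begin{equation}\label{eq:large}
 \E[g(W_k);\,g(W_k)>2\bar g]\le C\bar g\,\E[\xi^2e^\xi]\le C\bar gL^2/n.
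\end{equation}

\emph{The statistic.} Put $\tau=16\alpha\ell_*^2/n$ and
$\delta=c_1\gamma L/\sqrt n$. The sets
$\Sigma_\pm=\{u:u_1=\dots=u_k=\pm1\}$ have measure at least
$2^{-k}(1-k^2/n)\ge7\alpha/8$. Choose $B_\pm\subset\Sigma_\pm$ with
\[
 \alpha-\gamma-2\tau\le\mu(B_-)\le\alpha-\gamma-\tau,\qquad
 \delta/2\le\mu(B_+)\le\delta.
\]
Let $\psi=3$ on $A=\{u\in\Sigma_+,\,W\ge t\}$, let $\psi=2$ on
$\{u\in B_-\}$, let $\psi=1$ on $\{u\in B_+,\,W<t\}$, and let $\psi=0$
elsewhere.

Let $a=\mu\{s:(u(s),W(s))\in A\}$, and condition on $\pi$. If
$u^0\in\Sigma_-$, then $a=\K_{n+k}\one_B(\eps,1,\dots,1)$ for a set
$B$ of measure $\gamma$. If $u^0\in\Sigma_+$, condition also on
$\eps_{\pi(1)},\dots,\eps_{\pi(k)}$ and call their sum $R$. Then
$a=\K_n\one_B(1,\dots,1,\eps')$, where $\eps'$ lists the other $n-k$
signs and $B$ has measure $2^{-k}g(R)$. In both cases the argument is
uniform on a subcube of measure $2^{-k}$. Apply
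Lemma~\ref{lem:sample}(b) with $\beta=\alpha$ and $\ell=\ell_*$.
Outside an event of probability at most $2^{k+1}e^{-\ell_*}\le\tau$,
\[
 a\le\gamma+\tau\ \text{ if }u^0\in\Sigma_-,\qquad
 a\le2^{-k}g(R)+\tau\ \text{ if }u^0\in\Sigma_+\text{ and }g(R)\le2\bar g.
\]
Outside that event, the test rejects in each of three disjoint cases.
\begin{enumerate}
\item The observed $(u,W)$ is in $A$ and $g(R)\le2\bar g$. Then
$p=a\le2\gamma+\tau\le\alpha$. By \eqref{eq:large}, this case has
probability at least $\gamma-C\tau$.
\item $u^0\in B_-$. Then $p=a+\mu(B_-)\le\alpha$. This case has
probability at least $\alpha-\gamma-2\tau$.
\item $u^0\in B_+$, $R\le-\sqrt k/2$ and $W(s^0)<t$. By
\eqref{eq:drop}, $a\le\gamma-\delta+\tau$, so
$p\le a+\mu(B_-)+\mu(B_+)\le\alpha$. The Paley--Zygmund inequality
gives $\P(W_k\le-\sqrt k/2)\ge3/32$, and here $1-g(R)\ge3/4$. So this
case has probability at least $c\delta$.
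\end{enumerate}
Thus $\P(p\le\alpha)\ge\alpha+c\delta-C\tau$. Since
$\delta\asymp\alpha L/\sqrt n$, and $\tau/\delta$ is as small as
desired in the range \eqref{eq:range}, the theorem follows.
\end{proof}

\subsection{The ordinary difference of means}

The statistic above is artificial, but the rate in $n$ is also
attained by the most familiar one.

\begin{theorem}\label{thm:ordinary}
Let $H=\R$, $\psi(x)=x$ and $0<\alpha<1/2$. There is a $c_\alpha>0$
such that, for every sufficiently large $n$, some pair of finitely
supported laws with $X_1-Y_1$ symmetric has
$\P(p\le\alpha)\ge\alpha+c_\alpha/\sqrt n$.
\end{theorem}

\begin{proof}
Let $\phi$ and $\bar\Phi$ be the standard normal density and upper
tail. Taking $b$ large, choose $a<b$ with
$\bar\Phi(a)+\bar\Phi(b)=2\alpha$ and $\phi(a)>6\phi(b)$. Put
$\alpha'=\alpha-n^{-3/4}$. Among the integers with the parity of $n$,
choose $w=a\sqrt n+O(1)$, and let $w'$ be the least one with
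\[
 x:=2\alpha'-\P(W_n>w)-\P(W_n\ge w')\ge0 .
\]
Then $w'/\sqrt n\to b$. The atoms $h=\P(W_n=w)$ and $h'=\P(W_n=w')$
are asymptotic to $2\phi(a)/\sqrt n$ and $2\phi(b)/\sqrt n$, and
$x\le(1+o(1))h'$. With $z=(w'-w-1)/2$, set
\[
 X_i=z\xi_i+\eps_i,\qquad Y_j=z\xi_{n+j}+\eps'_j/(8n),\qquad i,j\le n.
\]
All the variables on the right are independent. The $\xi_i$ are
Bernoulli with mean $\theta/(2n)$, the $\eps_i$ are uniform signs, and
the $\eps'_j\in\{0,\pm1\}$ are symmetric with $\P(\eps'_j\ne0)=1/4$.

Condition on $N=\sum\xi_i$ and on the set $\{j:\eps'_j\ne0\}$. Apart
from an exponentially small probability, this set has size between
$n/8$ and $n/3$. By Example~\ref{ex:noise}, C3 holds conditionally.
Below, Lemma~\ref{lem:sample}(b) is used with $\beta=1$ and
$\ell=\lceil5\log n\rceil$ for $O(n^2)$ sets at once, so the
exceptional probability is $O(n^{-3})$.

\emph{Case $N\ge2$.} As $2z$ is an integer, a tie $D_s=D_{s^0}$ fixes
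the value of $\sum_js_{n+j}\eps'_j$. By Lemma~\ref{lem:sample}(b),
each value of this sum has $\mu$-measure at most $C/\sqrt n$. So
$p\le\tilde p+C/\sqrt n$, and by Theorem~\ref{thm:main} the rejection
probability is at least $\alpha-C/\sqrt n$.

When $N\le1$, condition further on $\xi$ and on the absolute values of
all observations. At most $3n/2$ observations are nonzero. Their signs
are independent and uniform, except that an observation with $\xi_i=1$
is positive. The function $y\mapsto\sum_{i\le2n}y_i|X_i|$ takes
$O(n^2)$ values. Hence Lemma~\ref{lem:sample}(b) gives
$p\le p^\circ+n^{-3/4}$, where
$p^\circ=\upsilon\{y:\sum y_i|X_i|\ge D_{s^0}\}$. It remains to bound
$\P(p^\circ\le\alpha')$ from below.

\emph{Case $N=0$.} Here $D_{s^0}$ has the law of $\sum y_i|X_i|$,
whose atoms have mass $O(1/n)$. So
$\P(p^\circ\le\alpha')\ge\alpha'-O(1/n)$.

\emph{Case $N=1$.} Let $\zeta$ be the observation with $\xi_i=1$. Let
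$V$ be the contribution of the others to $D_{s^0}$, and let
$G(v)=\P(V\ge v)$. The atoms of $V$ have mass $O(1/n)$, and $V$ lies
within $1/8$ of an integer $[V]$.

If $\zeta$ is in the second sample, then $[V]$ has the law of $W_n$
and $2p^\circ=G(V)+G(V-2\zeta)$. When $[V]\ge w'$, this is at most
$\P(W_n\ge w')+\P(W_n>w)\le2\alpha'$. So
$\P(p^\circ\le\alpha')\ge\P(W_n\ge w')$.

If $\zeta$ is in the first sample, then $\zeta=z+\eps$ for a uniform
sign $\eps$, $[V]$ has the law of $W_{n-1}$, and
$2p^\circ=G(V)+G(V+2\zeta)$. On $\{[V]=w+1\}$,
\[
 G(V+2\zeta)=\P(W_{n-1}>w'+2\eps)=\P(W_n\ge w')-(\tfrac12+\eps+o(1))h'.
\]
So on this event $p^\circ\le\alpha'$ is equivalent to
$G(V)\le r_\eps$, where
\[
 r_\eps=\P(W_n>w)+x+(\tfrac12+\eps+o(1))h'.
\]
On the same event, $G(V)$ runs in steps of size $O(1/n)$ through an
interval with centre $\P(W_n>w)$ and length $(1+o(1))h$. This interval
contains $r_\eps$ because $h>6h'$. Since $p^\circ$ is nonincreasing in
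$V$, it follows that $\P(p^\circ\le\alpha')\ge r_\eps-O(1/n)$.

Averaging over $\eps$ and over the two samples, the rejection
probability given $N=1$ is at least $\alpha+h'/4-o(n^{-1/2})$. Since
$\P(N=1)\to\theta e^{-\theta}$ and $\P(N\ge2)\le\theta^2$,
\[
 \liminf_{n\to\infty}\sqrt n\,[\P(p\le\alpha)-\alpha]
 \ge\tfrac12\theta e^{-\theta}\phi(b)-C\theta^2 .
\]
The right side is positive for small $\theta$.
\end{proof}

\subsection{Necessity of symmetry}

Let $F$ and $G$ be laws on $\R$, and draw the two samples from
$F^{\otimes d}$ and $G^{\otimes d}$. If the difference of independent
draws from $F$ and $G$ is symmetric, then Theorem~\ref{thm:main} holds
for every $d$. In every other case its conclusion fails, for all large
$n$, once $d$ is large enough.

\begin{proposition}\label{prop:converse}
Suppose that this difference is not symmetric. For each fixed $n$,
there are statistics $\psi_d$ such that
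$\P(p\le\frac12+C/\sqrt n)\to1$ as $d\to\infty$. If $F$ and $G$ have
exponential moments, then $\P(p=1/\binom{2n}n)\to1$.
\end{proposition}

\begin{proof}
Let $\omega$ be the characteristic function of the difference. If $s$
arises from $k$ swaps, the coordinates of $D_s$ are iid with a law
$P_k$ whose characteristic function is $\omega^{n-k}\bar\omega^k$. Let
$-\psi_d(x)$ be the Kolmogorov distance between $P_0$ and the
empirical law of the coordinates of $x$. By the Glivenko--Cantelli
theorem, with probability tending to one, $p\le\sum_{k\in S}w_k$,
where $S=\{k:P_k=P_0\}$ and $w_k=\binom nk^2/\binom{2n}n$.

For $k\in S$, the function $\omega^k$ is real. As $\omega$ is not
real, $S$ contains no two consecutive integers. The $w_k$ are
unimodal, so moving each $k\in S$ one step towards the mode shows that
$\sum_{k\in S}w_k\le\frac12(1+\max_kw_k)\le\frac12+C/\sqrt n$.
Finally, if $\omega^k$ is real for some $k\ge1$, then $\omega$ is real
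near $0$. Under exponential moments $\omega$ is analytic and would
then be real everywhere. So in that case $S=\{0\}$.
\end{proof}

\section{Discussion}

Marginal invariance does not make a permutation test exact, and in
general it gives no useful control of the size. For the difference of
the means of two iid samples of equal size, it gives an excess of
exact worst-case order $\alpha\log(1/\alpha)/\sqrt n$. The relative
excess therefore vanishes whenever $\log(1/\alpha)=o(\sqrt n)$, which
covers the small levels used in multiple testing. If $X-Y$ is
symmetric about an unknown vector, inverting the test gives a
confidence set for that vector with coverage at least
$1-\alpha-3/\sqrt n$, in any dimension.

The constants have not been optimized, and the bound $3/\sqrt n$ is
numerically informative only for large samples. The sharp constant
remains open. So does the worst-case dependence on $\alpha$ for the
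particular statistic $\psi(x)=x$, since Theorem~\ref{thm:ordinary}
settles only its rate in $n$. It would also be useful to know in which
dimensions the studentized test retains a comparable guarantee.

\appendix
\section{The Variance Bound for Small Sets}\label{app}

This appendix proves the last assertion of Lemma~\ref{lem:pair}, in
the notation of its proof. Fix $k\in[n/3,2n/3]$. Put
$\ell=\lceil L\rceil+2\le6L$ and
$\beta=\max(a_k,\alpha)\ge e^{-\ell}$.

The first step transfers \eqref{eq:level} to $k$-subsets. Order $[n]$
uniformly at random. Let $J$ be the first $k$ elements, and let $I$ be
the first $N$ elements, where $N$ is an independent
$\mathrm{Binomial}(n,1/2)$ variable. Then $I$ is a uniform point of
the $n$-cube. Define $\mathcal Rg(I)=\E[g(J)\mid I]$, and let $\Pi_j$
be the projection on Walsh degree $j$. The map $\Pi_j\mathcal R$
commutes with $\Sym_n$. By Schur's lemma, it sends the spaces $V_i$ to
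mutually orthogonal spaces, and on $V_j$ it is $\kappa_j$ times an
isometry for some $\kappa_j\ge0$.

For $1\le j\le\ell$, consider
\[
 \chi(J)=\prod_{i=1}^j\big(\one\{2i-1\in J\}-\one\{2i\in J\}\big).
\]
On $k$-subsets this is the standard generator of $V_j$, and on the
cube it is homogeneous of degree $j$. As $|\chi|\le1$, it follows that
$\kappa_j\ge\E[\chi(I)\chi(J)]$. The sets $I$ and $J$ are nested, so
$\chi(I)\chi(J)\in\{0,1\}$. The product is $1$ if $N\in[n/3,2n/3]$
and, for all $i\le j$, the element $2i-1$ is in the first third of the
order and $2i$ is in the last third. Hence
$\kappa_j\ge\frac12\cdot4^{-2j}\ge32^{-j}$.

The function $\tilde f=(\mathcal R\otimes\mathcal R)f$ on the
$2n$-cube takes values in $[0,1]$ and has mean $a_k$. Therefore
\eqref{eq:level} gives
\[
 \|f_{jj}\|_2\le\kappa_j^{-2}\|(\Pi_j\otimes\Pi_j)\tilde f\|_2
 \le\kappa_j^{-2}\|\tilde f^{=2j}\|_2\le\beta(C\ell/j)^j,
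 \qquad 1\le j\le\ell.
\]
Next, $d_j=\binom nj\frac{n-2j+1}{n-j+1}$. So
$d_j\ge\frac12(n/j)^j$ for $j\le\ell$, while for $\ell<j\le n/2$,
\[
 d_j\ge\min\Big\{\tfrac12\tbinom n{\ell+1},\,2^{n/3}/n\Big\}\ge ne^\ell,
\]
because $4\le\ell+1\le\sqrt n$ and $n$ is large. Since
$\|f\|_2^2\le\beta$, equation \eqref{eq:schur} yields
\[
 \Var q_k\le2\beta^2\sum_{j=1}^{\ell}\Big(\frac{C\ell^2}n\Big)^j
 +\frac{\beta e^{-\ell}}n\le\frac{C(a_k+\alpha)^2L^2}n .
\]
By Hoeffding's inequality for the hypergeometric law, the values
$k\notin[n/3,2n/3]$ have total weight at most $2e^{-n/18}$.
Minkowski's inequality and $\sum w_ka_k=\mu(A)\le\alpha$ now give
\[
 \sqrt{\Var q_A}\le\frac{CL}{\sqrt n}\sum_kw_k(a_k+\alpha)+2e^{-n/18}
 \le\frac{C\alpha L}{\sqrt n},
\]
as required.

\end{document}
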